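# SpiralCheck: A Complete Convergence Checker for Event-Driven Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-driven platforms let users assemble a federated learning (FL) algorithm from events and handlers, but they cannot tell whether the result converges, or how fast. We show that this can be determined automatically, to any prescribed accuracy. Consider any FL course with finitely many control states and linear handlers, run on smooth strongly convex client losses in arbitrary dimension. We prove that its worst-case linear rate equals the supremum of the rates of its *spirals*. A spiral is a finite-dimensional run on a periodic schedule whose state is rotated and rescaled once per period. This is a Berger–Wang formula for first-order methods on nonquadratic losses. It yields a terminating procedure, SpiralCheck, that encloses the exact rate between a convergence proof and a counterexample. We also prove that the rate, capped at one, is continuous in the handlers' coefficients, and that its optimum over any compact semialgebraic set of hyperparameters is computable.

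## 1 Introduction

FL algorithms differ in how clients train, when the server aggregates, which updates it discards, and when it broadcasts. The platform FederatedScope of Xie et al. [1] expresses these choices as ⟨event, handler⟩ pairs that users combine freely. Its completeness check tests whether messages can flow from start to termination. Convergence is analyzed by hand for one protocol, and strategies are compared by experiment.

It is natural to ask for a check that reads the events and handlers and returns their true convergence rate. Three difficulties stand in the way.

(1) **Arbitrary Schedules.** The order of events need not be periodic. Frequency-domain arguments for time-invariant methods do not apply, and worst cases on different schedules cannot be averaged.

(2) **Fixed but Unknown Losses.** A client keeps its loss, so any two of its gradients constrain each other, however far apart in time. Forgetting this can overestimate the rate. Testing only quadratic losses can underestimate it [7].

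(3) **Unbounded Horizon and Dimension.** The worst case over $N$ events can be computed [5, 6], but its losses, dimension and schedule change with $N$. Such computations bound the long-run rate from above, with no indication of when the bound is nearly sharp.

We overcome these difficulties with a closing lemma. It turns a sequence of finite-horizon worst cases into one exactly self-similar run with almost the same rate.

**Contributions.** (1) We prove that the worst-case rate of every finite-state linear FL course is approached by spirals (Theorem 1). (2) We deduce that this rate is computable, with finite certificates on both sides (Theorem 2). (3) We prove that the best rate of a parametrized strategy is attained and computable, so strategies can be compared at their globally optimal tunings (Theorem 3).

## 2 Preliminary

### 2.1 Problem Definition

There are $M$ clients. Client $i$ has a $\mu_i$-strongly convex, $L_i$-smooth loss $f_i$ on a real Hilbert space $H$, where $0\le\mu_i<L_i$. Here $L$-smooth means that the gradient is $L$-Lipschitz. Let $x^*$ minimize $\sum_i f_i$, and put $g_i=\nabla f_i(x^*)$.

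An *FL course* consists of a finite directed multigraph and $m$ registers $w\in H^m$. Vertices are control states, edges are events, and walks are schedules. The handler of event $e$ performs
$$w\leftarrow \hat A_e w+\hat b_e\,\nabla f_{i(e)}(c_e^\top w), \tag{1}$$
where $\hat A_e\in\mathbb R^{m\times m}$ and $\hat b_e,c_e\in\mathbb R^m$ act on the register index. An event without a gradient call has $\hat b_e=c_e=0$.

We assume that the course is translation invariant. That is, there are vectors $\bar w_q\in\mathbb R^m$ such that every edge $e:q\to q'$ satisfies $\hat A_e\bar w_q=\bar w_{q'}$, and also $c_e^\top\bar w_q=1$ if $\hat b_e\ne0$. Typically $\bar w_q$ is $1$ on registers holding models and $0$ on those holding updates. The error is $\xi_t=w_t-\bar w_{q_t}x^*$.

Define $\varphi_i$ by
$$f_i(x^*+x)=f_i(x^*)+\langle g_i,x\rangle+\tfrac{L_i+\mu_i}{4}|x|^2+\tfrac{L_i-\mu_i}{2}\varphi_i(x).$$
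Then $\varphi_i$ ranges over all $1$-smooth functions with $\varphi_i(0)=0$ and $\nabla\varphi_i(0)=0$. For $i=i(e)$, set $A_e=\hat A_e+\frac{L_i+\mu_i}{2}\hat b_ec_e^\top$ and $b_e=\frac{L_i-\mu_i}{2}\hat b_e$. Abbreviating $A_{e_t}$ to $A_t$, and so on, we get
$$\xi_{t+1}=A_t\xi_t+b_t\nabla\varphi_{i_t}(c_t^\top\xi_t)+\hat b_tg_{i_t}. \tag{2}$$

Let $W_N$ be the supremum of $|\xi_N|$ over all spaces $H$, all $\varphi_i$, all walks of length $N$ and all $|\xi_0|\le1$, with every $g_i=0$. An empty supremum is $0$. The function class is invariant under $\varphi\mapsto a^2\varphi(\cdot/a)$, so $W_{N+N'}\le W_NW_{N'}$. The *rate* of the course is
$$\rho=\lim_{N\to\infty}W_N^{1/N}=\inf_{N\ge1}W_N^{1/N}. \tag{3}$$

**Extensions.** The model covers local steps, momentum, control variates, client-specific step sizes, and any finite-state staleness or fairness rule. Idle events can pad rounds or clock ticks to a common length. Since $\rho$ measures all registers, redundant registers should be eliminated first.

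### 2.2 Related Works

**Comparisons with existing convergence analyses.** Asynchronous methods are usually analyzed one at a time [1–4]. Performance estimation [5, 6] and integral quadratic constraints [7] automate upper bounds. The latter have been extended to time-varying networks [8] and switched algorithms [9], where they give sufficient conditions. Goujaud et al. [10] automate the search for cycles, and observe that a search for proofs and a search for cycles can both fail.

The closest exactness results concern time-invariant methods. Kharitenko and Scherer [11] prove that a multiplier stability test is exact when all dimensions are allowed. Pokutta and Stellato [12] determine the exact rate of Nesterov's method and exhibit spiral worst cases. Pasechnyuk-Vilensky and Takáč [13] obtain exact worst cases for heavy-ball-type methods. To our knowledge, no such result was available for general switched methods on nonquadratic losses.

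**Comparisons with joint spectral radius theory.** When all $b_e=0$, the rate is a joint spectral radius. Theorem 1 then reduces to the theorem of Berger and Wang [14], which we use for that case, and continuity is also known [15]. Lins and Peperko [16] extend the formula to order-preserving maps on polyhedral cones, a structure that our runs lack. Morris [17] used ergodic theory to find near-extremal matrix products. Our closing argument follows the plan of Katok's closing lemma [18] and uses the mass-transport principle [19]. The contraction that such an argument needs is absent here, and we create it by modifying the losses.

## 3 Design of SpiralCheck

### 3.1 Overview

SpiralCheck runs two searches side by side. One bounds $W_N$ for increasing $N$, and the other looks for spirals. Both work with the data observed at query points.

A *jet* is a triple $p=(x,u,v)\in H\times H\times\mathbb R$, and $0$ denotes $(0,0,0)$. Put
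$$E(p,p')=v'-v-\tfrac12\langle u+u',x'-x\rangle .$$
Two jets are *$\theta$-compatible* if
$$|E(p,p')|\le\tfrac\theta4|x-x'|^2-\tfrac1{4\theta}|u-u'|^2. \tag{4}$$
In particular, $|u-u'|\le\theta|x-x'|$. A family of jets is *$\theta$-consistent* if it is pairwise $\theta$-compatible after adjoining $0$.

**Interpolation theorem** (Wells [20]; see [21, Proposition 3.2 and Theorem 3.4]). *An arbitrary family of jets in a Hilbert space has the form $(x,\nabla\varphi(x),\varphi(x))$ for some $\theta$-smooth $\varphi$ if and only if it is pairwise $\theta$-compatible. In that case there is a pointwise largest such $\varphi$.*

A *run of level $\theta$* consists of a walk, states $\xi_t$ and jets $p_t=(x_t,u_t,v_t)$ such that
$$x_t=c_t^\top\xi_t,\qquad \xi_{t+1}=A_t\xi_t+b_tu_t, \tag{5}$$
and the jets of each client are $\theta$-consistent. We call $x_t$ the query and $u_t$ the answer. The runs of level $1$ are exactly the trajectories of (2) with all $g_i=0$.

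### 3.2 Spirals

A *spiral* is a two-sided run in some $\mathbb R^d$, along a walk of some period $n$, such that $\xi_0\ne0$ and
$$\xi_{t+n}=Z\xi_t,\qquad p_{t+n}=Zp_t .$$
Here $Z=\lambda U$ with $\lambda>0$ and $U$ orthogonal, and $Z(x,u,v)=(\lambda Ux,\lambda Uu,\lambda^2v)$. The rate of the spiral is $\lambda^{1/n}$.

**Theorem 1.** *For every FL course,*
$$\rho=\sup\{\text{rates of its spirals of level }1\}.$$

Thus every false claim of the form $\rho\le r$ is refuted by one fixed finite-dimensional set of losses and one periodic schedule. Aperiodic timing does not worsen the rate, and neither does choosing the losses after the horizon is known. The proof is in Appendix A.

### 3.3 Supporting Asynchronous Training

**Example.** Consider buffered aggregation [2] with a staleness threshold, as implemented in [1]. The registers hold the server model, the buffer, and the received and current models of each active client. The control state records the active clients, their completed local steps, their staleness up to the threshold, and the number of buffered updates. Local steps, uploads, aggregation and broadcasts all have the form (1). The triggers `all_received`, `goal_achieved` and `time_up` determine where aggregation edges are present. Over-selection and the two broadcasting rules of [1] give further graphs of the same kind. △

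The next proposition relates $\rho$ to guarantees under heterogeneous data and noise.

**Proposition 1.** *Suppose the gradient used at event $s$ has an arbitrary additive error $\nu_s$. For every $r>\rho$ there is a constant $C$, independent of the losses, dimension and schedule, such that*
$$|\xi_t|\le Cr^t|\xi_0|+C\sum_{s<t}r^{t-1-s}\,|g_{i_s}+\nu_s| .$$
*No $r<\rho$ has this property.*

If control variates give the course a stationary solution all of whose queries equal $x^*$, one measures the error from that solution. The terms $g_i$ then disappear, and $\rho$ is unchanged.

**Theorem 2.** *There is an algorithm that takes an FL course with rational coefficients and rational $\mu_i,L_i$, together with a rational $\epsilon>0$, and always halts. It returns rationals $r_-\le\rho\le r_+$ with $r_+-r_-\le\epsilon$. It also returns an $N$ with $W_N\le r_+^N$ and, if $r_->0$, a spiral of rate greater than $r_-$.*

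Both proofs are in Appendix B. In particular, whenever $\rho\ne1$, the checker ends with either a proof of linear convergence or an exponentially diverging example. The tolerance $\epsilon$ cannot be removed, because deciding $\rho\le1$ is impossible already when all $b_e=0$ [22].

## 4 Plug-In: Auto-tuning

Fix the graph and the client of each event. Let $\omega=(A_e,b_e,c_e)_e$ collect the coefficients, and put $\hat\rho(\omega)=\min\{\rho_\omega,1\}$. A box of step sizes, momenta and staleness discounts gives a compact semialgebraic set of values of $\omega$.

**Theorem 3.** *The function $\hat\rho$ is continuous. There is an algorithm that takes a nonempty compact semialgebraic set $\Omega$ defined over $\mathbb Q$ and a rational $\epsilon>0$, and always halts. It returns $\min_\Omega\hat\rho$ to within $\epsilon$, together with a point of $\Omega$ whose value is within $\epsilon$ of the minimum.*

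The lower bound holds for every tuning at once. Hence, whenever two strategies have different optimal values of $\hat\rho$, the algorithm identifies the better one. The proof, in Appendix C, converts a spiral into a counterexample that survives all small changes of the coefficients.

## 5 Conclusions

For finite-state linear FL courses, finite-horizon proofs and spiral counterexamples leave no gap between them. This makes both the exact rate and the optimally tuned rate computable.

The results have three limitations. We prove termination without a running-time bound, and even the linear case is NP-hard to approximate [23]. The rate is a worst case over the permitted schedules, so for random client sampling it gives only an upper bound. Nonlinear handlers such as clipping are not covered.

## Appendix A. Convergence Analysis

Let $W_N(\theta)$ and $\rho(\theta)$ be defined using runs of level $\theta\in[0,1]$, where level $0$ means that all answers vanish. Thus $\rho=\rho(1)$. Write $\Phi(t,s)=A_{t-1}\cdots A_s$. We prove six lemmas and then Theorem 1.

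### A.1 Using and creating slack

For a jet $p$ and a vector $h$, let $p[h]=(x+h,\,u,\,v+\langle u,h\rangle)$. This moves the jet along its tangent plane.

**Lemma 1.** *Let $0<\theta<\theta'\le1$ and $0<\varepsilon\le\varepsilon(\theta,\theta'):=\theta(\theta'-\theta)/10$. Write $\Delta=|x-x'|$. The following pairs are $\theta'$-compatible.*

*(a) Any pair obtained from a $\theta$-compatible pair $p,p'$ by changing $x-x'$ and $u-u'$ by at most $\varepsilon\Delta$ each, and $E$ by at most $\varepsilon\Delta^2$.*

*(b) The pair $p[h],p'[h']$, if $p,p'$ are $\theta$-compatible and $|h|,|h'|\le\varepsilon\Delta/2$. Also the pair $p[h],p[h']$, for all $h,h'$.*

*(c) The pair $p,p'$, if each is $\theta$-compatible with $0$ and $|x|\le\varepsilon|x'|/2$.*

*(d) The pair $p,(z,0,0)$, if $p$ is $\theta$-compatible with $0$ and $|\langle z,x\rangle|+|\langle z,u\rangle|\le\varepsilon(|x|^2+|z|^2)$.*

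*Proof.* (a) Passing to $\theta'$ raises the right side of (4) by at least $(\theta'-\theta)\Delta^2/4$. The changes cost at most $(\frac\varepsilon2+\frac\varepsilon2+\frac{\varepsilon^2}{4\theta}+\varepsilon)\Delta^2\le2.1\,\varepsilon\Delta^2$.

(b) The quantity $E$ changes by $\frac12\langle u'-u,h+h'\rangle$, so (a) applies. If $p=p'$, both $E$ and the difference of the answers vanish.

(c) We have the identity
$$E(p,p')=E(0,p')-E(0,p)+\tfrac12\big(\langle u',x\rangle-\langle u,x'\rangle\big). \tag{6}$$
Hence $|E(p,p')-E(0,p')|\le|x|^2/4+|x||x'|\le\varepsilon|x'|^2$. Apply (a) to the pair $0,p'$.

(d) Compare with the pair $0,p$. The left side of (4) grows by at most $\frac12|\langle z,u\rangle|$. The right side grows by at least $\frac{\theta'-\theta}4|x|^2+\frac{\theta'}4|z|^2-\frac12|\langle z,x\rangle|$. ∎

Scaling the losses down may change a trajectory completely. The next lemma instead keeps the trajectory as a linear image of a new one.

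**Lemma 2.** *For $\kappa>0$ we have $\rho(\theta/\cosh^2\kappa)\ge e^{-2\kappa}\rho(\theta)$. The function $\rho(\cdot)$ is continuous on $[0,1]$.*

*Proof.* Take a run of level $\theta>0$ and length $N$ in $H$. Let $X_j\subset\ell^2(\mathbb Z;H)$ consist of the sequences supported in $[-j,j]$. Define
$$(Ty)(k)=\frac{y(k-1)+y(k+1)}{2\cosh\kappa},\qquad \Pi y=\sum_ke^{\kappa k}y(k),\qquad \beta_j^2=\sum_{|k|\le j}e^{2\kappa k}.$$
The operator $T$ is self-adjoint, has norm at most $1/\cosh\kappa$, and maps $X_j$ into $X_{j+1}$. On finitely supported sequences, $\Pi T=\Pi$. If $P_j$ is the orthogonal projection onto $X_j\cap\ker\Pi$, then
$$\langle y,y'\rangle=\beta_j^{-2}\langle\Pi y,\Pi y'\rangle+\langle P_jy,P_jy'\rangle\qquad(y,y'\in X_j). \tag{7}$$

Let $Q(p,p')$ be the right side of (4) minus $E(p,p')$. Compatibility means $Q\ge0$ in both orders.

Place $\tilde\xi_0=\xi_0$ at index $0$. Suppose $\tilde\xi_t\in X_{2t}^m$ and $\Pi\tilde\xi_t=\xi_t$. Put $j=2t+1$ and $y_t=T(c_t^\top\tilde\xi_t)$, so that $\Pi y_t=x_t$. We construct a jet $\tilde p_t=(y_t,z_t,\tilde v_t)$ with $z_t\in X_j$ and $\Pi z_t=u_t$, such that
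$$Q(\tilde p_s,\tilde p_{s'})\ge\beta_j^{-2}Q(p_s,p_{s'}) \tag{8}$$
for all pairs of one client up to time $t$, including the zero jet.

Earlier pairs satisfy (8) by induction, since $\beta_j$ increases and $Q(p_s,p_{s'})\ge0$. By (7), this says exactly that each client's jets $(P_jy_s,\,P_jz_s,\,\tilde v_s-\beta_j^{-2}v_s)$ are $\theta$-consistent. Interpolate those of client $i_t$, together with $0$, and evaluate the interpolant at $P_jy_t$. Its gradient defines $P_jz_t$, and its value defines $\tilde v_t-\beta_j^{-2}v_t$. Together with $\Pi z_t=u_t$, this determines $\tilde p_t$ and gives (8).

Now set $\tilde\xi_{t+1}=A_t\tilde\xi_t+b_tTz_t$. It lies in $X_{2t+2}^m$, and $\Pi$ maps it to $\xi_{t+1}$.

By (8), the jets $\tilde p_t$ of client $i$, together with $0$, have a $\theta$-smooth interpolant $\psi_i$. The states $\tilde\xi_t$ form the trajectory for the functions $\psi_i\circ T$, which are $(\theta/\cosh^2\kappa)$-smooth. Since $|\tilde\xi_N|\ge|\xi_N|/\beta_{2N}$ and $\beta_{2N}^{1/N}\to e^{2\kappa}$, the inequality follows.

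The function $\rho(\cdot)$ is nondecreasing, so the inequality gives left continuity. Each $W_N(\cdot)$ is continuous, because an $N$-step trajectory for the functions $\theta\varphi_i$ is uniformly Lipschitz in $\theta$. By (3), $\rho(\cdot)$ is therefore upper semicontinuous, and hence right continuous. ∎

### A.2 A stationary worst case

Through Lemma 6, fix $\theta\in(0,1)$ such that $r=\rho(\theta)$ satisfies $r>\rho(0)$ and $r\ne1$. Choose $\rho(0)<r_0<r_1<r$.

A *stationary run* is a random two-sided run together with positive numbers $a_t$, taken up to isometry and common rescaling. Its law must be invariant and ergodic under the time shift. We also require, for a deterministic $\Gamma$:

- **(S1)** $a_{t+1}\ge r_1a_t$ and $|\xi_t|\le\Gamma a_t$.
- **(S2)** $t^{-1}\log(a_t/a_0)\to\log r$ almost surely as $t\to\pm\infty$.
- **(S3)** $\Pr(|\xi_0|\ge a_0)>0$.

**Lemma 3.** *A stationary run of level $\theta$ exists.*

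*Proof.* For each $N$, take a run with $|\xi_0|=1$ and $|\xi_N|\ge r^N/2$. Set $a_0=1$ and
$$a_{t+1}=\max\{r_1a_t,\,|\xi_{t+1}|\}. \tag{9}$$
Then $|\xi_t|\le a_t$. The quantities $a_{t+1}/a_t$, $|u_t|/a_t$ and $|v_t|/a_t^2$ are uniformly bounded. Pad both ends with zero data, arbitrary edges and ratios $a_{t+1}/a_t=r_1$.

The view from time $s$ records the edges, the ratios $a_{s+t}/a_s$, and all values and inner products divided by $a_s^2$. The positive semidefinite arrays obeying the above bounds form a compact metrizable space. Moving the viewpoint by one step is a homeomorphism of this space.

Choose $s$ uniformly in $[0,N)$ and take a weak subsequential limit. The limit is invariant and has $\mathbb E\log(a_1/a_0)\ge\log r$. Each instance of the walk condition, (4), (5) and (9) is closed and fails for only $O(1)$ viewpoints. The limit is therefore carried by runs that satisfy (9).

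Some ergodic component also has $\mathbb E\log(a_1/a_0)\ge\log r$. Equality holds because $a_t\le a_0\max_{0\le s\le t}r_1^{t-s}W_s(\theta)$. Birkhoff's theorem gives (S2). If (S3) failed, (9) would force $a_{t+1}=r_1a_t$ for all $t$, contradicting (S2). ∎

Call a time $t$ *silent* if $x_t=0$. A *cluster* is a maximal set $C$ of times with the same client and the same nonzero query. Its times share one jet $p_C=(x_C,u_C,v_C)$. Its *separation* $\sigma_C$ is the distance from $x_C$ to the set consisting of $0$ and that client's other query points.

**Lemma 4.** *In a stationary run, almost surely, each compact subinterval of $(0,\infty)$ contains $|x_t|$ for only finitely many $t$. In particular, every cluster is finite and has $\sigma_C>0$.*

*Proof.* For nonsilent $t$, let $s(t)$ be the least $s$ such that $|x_t|$ lies between $a_s$ and $a_{s+1}$. It exists by (S2), since $r\ne1$. By invariance,
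$$\mathbb E\,\#\{t:s(t)=0\}=\sum_t\Pr(s(0)=-t)\le1 .$$
So every fiber of $s(\cdot)$ is almost surely finite. By (S2), a compact range of $|x_t|$ allows only finitely many values of $s(t)$. ∎

Define the response to a cluster by
$$\zeta^C_t=\sum_{j\in C,\ j<t}\Phi(t,j+1)b_j\in\mathbb R^m,\qquad y^C_t=c_t^\top\zeta^C_t .$$
We have $\|\Phi(t,j)\|=O(r_0^{t-j})$ and $a_j\le r_1^{j-t}a_t$ for $j\le t$. Hence
$$\xi_t=\sum_C\zeta^C_t\,u_C, \tag{10}$$
with absolute convergence.

A sequence *respects the pattern* if it vanishes at silent times and is constant on each cluster. The next lemma ensures that changing a cluster's answer preserves all coincidences among queries.

**Lemma 5.** *For every $\theta_1\in(\theta,1)$ there is a stationary run of level $\theta_1$ in which $(y^C_t)_{t\in\mathbb Z}$ respects the pattern for every cluster $C$.*

*Proof.* Start from a stationary run of level $\vartheta\in[\theta,1)$ and a number $\eta>0$. Take orthonormal vectors $o_C$ in a new space, one for each cluster, and put
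$$\eta_C=\frac{\eta\,\sigma_C}{1+\max_{t\in C}|y^C_t|}.$$
Let $u'_t=\eta_Co_C$ for $t\in C$, and $u'_t=0$ at silent times. Define
$$\xi'_t=\sum_C\zeta^C_t\eta_Co_C,\qquad x'_t=c_t^\top\xi'_t,\qquad v'_t=\langle u'_t,x'_t\rangle .$$
For $t\in C$ we have $|u'_t|\le\eta\sigma_C$ and $|v'_t|=\eta_C^2|y^C_t|\le\eta^2\sigma_C^2$.

Form the orthogonal sum of the old and new data, adding the values. It satisfies (5). We claim that it has level $\vartheta+16\eta^2/\theta$.

Consider two jets of one client, allowing the zero jet, and let $\Delta$ be the distance between their old queries. If $\Delta=0$, their answers agree and $E=0$, so (4) holds. Otherwise, let $\Delta'$ be the distance between the added queries. The added part of $E$ has absolute value at most
$$2\eta^2\Delta^2+\eta\Delta\Delta'\le\tfrac\theta4\Delta'^2+\tfrac{3\eta^2}{\theta}\Delta^2 .$$
The added answers lower the right side of (4) by at most $\eta^2\Delta^2/\theta$. This proves the claim.

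The construction is measurable and commutes with shifts and rescaling. It multiplies $\Gamma$ by at most $1+O(\eta)$ and does not decrease $|\xi_0|$. So it produces a stationary run.

Starting from Lemma 3, repeat the construction with a summable sequence $\eta_j$ such that $\sum_j16\eta_j^2/\theta\le\theta_1-\theta$. The orthogonal sums converge to a stationary run of level $\theta_1$.

Let $C$ be a cluster of the limit and $t\in C$. From some stage on, $t$ is nonsilent. Its clusters at later stages are finite and decreasing, with intersection $C$. Hence $C$ is a cluster at some finite stage, where it receives a vector $o_C$. The limiting queries satisfy $\langle x_s,o_C\rangle=\eta_Cy^C_s$ for all $s$. Since the queries respect the pattern, so does $y^C$. ∎

### A.3 Closing the run

**Lemma 6.** *For every $\theta'\in(\theta,1)$ there are spirals of level $\theta'$ with rates arbitrarily close to $r$.*

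*Proof.* Choose $\theta<\theta_1<\theta_2<\theta'$ and put $\varepsilon=\min\{\varepsilon(\theta_1,\theta_2),\varepsilon(\theta_2,\theta')\}$. Take the stationary run of Lemma 5.

**Step 1: constants.** For a vertex $q$, let $\|\xi\|_q$ be the supremum of $r_0^{-k}|A_{e_{k-1}}\cdots A_{e_0}\xi|$ over all walks from $q$ of length $k\ge0$. These norms dominate $|\cdot|$, are equivalent to it, and are invariant under isometries of $H$. Every edge $e:q\to q'$ satisfies $\|A_e\xi\|_{q'}\le r_0\|\xi\|_q$. We omit the subscript below.

Suppose a second trajectory $\xi'_t$ follows the same walk with answers $u'_t=\nabla\psi_{i_t}(x'_t)$, where each $\psi_i$ is $1$-smooth. Put
$$D_t=\|\xi'_t-\xi_t\|/a_t,\qquad \mathrm{err}_t=|\nabla\psi_{i_t}(x_t)-u_t|/a_t .$$
Let $\gamma=\min\{\log(r_1/r_0),\,\frac12|\log r|\}$. For a deterministic $\Lambda\ge1$,
$$D_{t+1}\le\Lambda(D_t+\mathrm{err}_t)\ \text{ always},\qquad D_{t+1}\le e^{-\gamma}D_t\ \text{ if }u'_t=u_t. \tag{11}$$

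Choose $\beta>0$ with $(\Lambda e^\gamma)^\beta\le e^{\gamma/2}$. Call $t$ *crowded* if it belongs to a cluster $C$ with $\sigma_C<\delta a_t$. By Lemma 4, we can fix $\delta>0$ so that $\Pr(0\text{ is crowded})<\beta$.

Define the subspace
$$V=\{h\in\mathbb R^m:\ (c_t^\top\Phi(t,0)h)_{t\ge0}\text{ respects the pattern}\}.$$
By finite dimensionality, there is a least $B\ge1$ such that the conditions on $[0,B)$ already define $V$. Let $\mathcal P$ be the finite set of clusters that meet $[0,B)$. If $C\notin\mathcal P$, then $\zeta^C_t=\Phi(t,0)\zeta^C_0$ on $[0,B)$. Lemma 5 therefore gives
$$\zeta^C_0\in V\qquad(C\notin\mathcal P). \tag{12}$$

By Birkhoff's theorem and (S2), there is almost surely a least positive integer $K$ with the following properties.

- **(G1)** For all $t\ge0$, each of $[0,t)$ and $[-t,0)$ contains at most $K+\beta t$ crowded times.
- **(G2)** For all $t\in\mathbb Z$, $\ |\log(a_t/a_0)-t\log r|\le K+\gamma|t|$.
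- **(G3)** For all $C\in\mathcal P$, $\ e^{-K}a_0<|x_C|<e^Ka_0$.

If $r<1$, put $\alpha=e^K$ and call $C$ *ahead of* $s$ when $|x_C|<\alpha a_s$. If $r>1$, put $\alpha=e^{-K}$ and reverse this inequality. In both cases, every $C\in\mathcal P$ is ahead of $0$.

Finally, for each positive integer $R$, let $\ell(R)$ be the least nonnegative integer such that $a_0/R\le|x_t|\le Ra_0$ implies $|t|\le\ell(R)$. It is finite by Lemma 4.

**Step 2: recurrence.** Record the following data:

- the integers $B$, $K$ and all $\ell(R)$;
- the edges, the silent times, which pairs of times share a cluster, and which times belong to clusters ahead of $0$;
- all inner products, values and separations, normalized by the appropriate power of $a_0$.

This is a measurable map into a countable product of countable discrete spaces and real lines. By Poincaré recurrence, almost every run has a sequence $n\to\infty$ along which the record seen from time $n$ converges to the record seen from time $0$.

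Fix such a run with $|\xi_0|\ge a_0=1$. From now on, $n$ is a large member of this sequence and $\lambda=a_n$. Then $e_n=e_0$ and $\lambda^{1/n}\to r$. Seen from time $n$, the quantities $V$, $B$ and $K$ are unchanged.

Let the *shell* be the set of clusters that are ahead of $0$ but not ahead of $n$. It is finite, and the norms of its queries lie between $\alpha$ and $\alpha\lambda$. Let $H_n$ be a finite-dimensional space containing the registers of $\xi_0$, the data of the shell, and $x_t,u_t$ for $-n\le t\le2n$. Pad it to dimension at least $m+4n+2$.

Two $k$-tuples in a space of dimension at least $k$, with Gram matrices $G$ and $G'$, can be aligned by an orthogonal map up to error $\|G^{1/2}-G'^{1/2}\|$. This follows from their polar decompositions. Apply it to windows around $0$ and $n$ that grow slowly enough. We obtain orthogonal maps $U$ of $H_n$ such that, with $Z=\lambda U$:

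- **(R1)** $Z^{-1}\xi_n-\xi_0\to0$.
- **(R2)** For each fixed cluster $C$, the set $C+n$ is eventually a cluster of the same client. It is ahead of $n$ exactly when $C$ is ahead of $0$, and $\zeta_n^{C+n}=\zeta_0^C$. Moreover, $Z^{-1}p_{C+n}-p_C\to0$ and $\sigma_{C+n}/\lambda\to\sigma_C$.
- **(R3)** For each fixed $R$, all clusters with query norm in $[\lambda/R,\lambda R]$ eventually have the form $C+n$, with $C$ in a finite set independent of $n$.

Here the recurrence of $\ell(R)$ gives (R3). It also ensures that the cluster containing $C+n$ has no additional distant members.

**Step 3: self-similar losses.** For each client, consider the jets $Z^kp_C$, where $k\in\mathbb Z$ and $C$ is one of its shell clusters. We claim that these jets are $\theta_2$-consistent, and that $Z^kx_C$ is at distance at least $\lambda^k\sigma_C/2$ from $0$ and from the other points.

Pairs with equal $k$, and pairs involving $0$, satisfy the claim. By symmetry, it remains to consider $p_C$ and $Z^kp_{C'}$ with $k\ge1$.

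If their query norms differ by a factor of at least $2/\varepsilon$, Lemma 1(c) applies. The distance between the queries is then at least half the larger norm, which suffices.

Otherwise $k=1$, because $|\log\lambda|\to\infty$. The two norms lie on opposite sides of $\alpha\lambda$, so both are within a factor $2/\varepsilon$ of it. By Lemma 4 and (R3), $C=C_1+n$, where $C_1$ and $C'$ range over a fixed finite set. The cluster $C'$ is ahead of $0$ and $C_1$ is not, so they are distinct. By (R2), the pair $Z^{-1}p_C,p_{C'}$ approaches the $\theta_1$-compatible pair $p_{C_1},p_{C'}$. The queries of the latter are at distance at least $\max\{\sigma_{C_1},\sigma_{C'}\}$. Lemma 1(a) and the convergence of separations prove the claim.

By Lemma 1(b), the larger family
$$Z^k\big(p_C[h]\big),\qquad h\in H_n,\quad |h|\le\varepsilon\sigma_C/4,$$
is $\theta'$-consistent for each client $i$. Let $\psi_i$ be the largest $\theta'$-smooth interpolant on $H_n$ of this family together with $0$. The family is invariant under $Z$ and $Z^{-1}$, so maximality gives
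$$\psi_i(Zx)=\lambda^2\psi_i(x). \tag{13}$$
The gradient of $\psi_i$ equals $u_C$ on the ball of radius $\varepsilon\sigma_C/4$ around each of its shell points $x_C$.

**Step 4: errors along the old run.** Put $\tau_t=e^{-\gamma t}+e^{-\gamma(n-t)}$. We show that
$$\max_{0\le t<n}\mathrm{err}_t/\tau_t\to0. \tag{14}$$
The error vanishes at silent times and in the shell. Applying (G2) at both ends gives, for $0\le t\le n$,
$$a_t\le e^K\max\{1,\lambda\},\qquad \min\{1,\lambda\}\le e^Ka_t\tau_t. \tag{15}$$

A nonzero query outside the shell has norm at least $\alpha\max\{1,\lambda\}$ or at most $\alpha\min\{1,\lambda\}$. Fix $R$. If $|x_t|<\min\{1,\lambda\}/R$, then $\mathrm{err}_t\le2|x_t|/a_t\le2e^K\tau_t/R$.

Every other such query has norm within a fixed factor of $1$ or of $\lambda$, by (S1) and (15). It therefore occurs within a bounded distance of time $0$ or time $n$.

Near $0$, its cluster $C$ is not ahead of $0$, so $C+n$ is in the shell. Then $\nabla\psi_{i_t}(Z^{-1}x_{C+n})=Z^{-1}u_{C+n}$, and (R2) gives $\mathrm{err}_t\to0$. Near $n$, its cluster $C+n$ is ahead of $n$, so $C$ is in the shell. Then $\nabla\psi_{i_t}(Zx_C)=Zu_C$, and (R2) and (G2) give $\mathrm{err}_t\to0$. At these times $\tau_t$ is bounded below. Letting $R\to\infty$ proves (14).

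Call a nonsilent time in $[0,n)$ *bad* if it is crowded or its cluster is outside the shell. An uncrowded nonsilent time has $|x_t|\ge\delta a_t\ge\frac12\delta e^{-K}\min\{1,\lambda\}$. By the preceding argument, only boundedly many such times lie outside the shell. Applying (G1) at both ends gives a constant $K'$, independent of $n$, such that
$$\#\{\text{bad times in }[s,t)\}\le K'+\beta\min\{t,\,n-s\}\qquad(0\le s\le t\le n). \tag{16}$$

**Step 5: tracking.** Choose $\eta_0\in(0,1)$, independent of $n$, so small that for large $n$ the bound $D_t\le\eta_0$ implies the following.

- (i) $u'_t=u_t$ if $t$ is neither silent nor bad.
- (ii) $u'_t=u_C$ if $t\in C\in\mathcal P$.
- (iii) $u'_t=Zu_C$ if $t\in C+n$ with $C\in\mathcal P$.

This is possible because $|x'_t-x_t|\le|c_t|a_tD_t$ and the gradients are constant on the balls of Step 3. For (i), use $\sigma_C\ge\delta a_t$. For (ii) and (iii), use that $\mathcal P$ is a fixed finite set of finite clusters contained in the shell, together with (G2) and (R2).

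Put $\Lambda_1=(\Lambda e^\gamma)^{K'}$ and $\eta=\eta_0/(2\Lambda_1)$. Start the second trajectory from
$$\xi'_0=\xi_0+h_0,\qquad h_0\in V\otimes H_n,\quad\|h_0\|\le\eta .$$
We prove by induction on $t\le n$ that $D_t\le\eta_0$ and that the new queries on $[0,t]$ respect the pattern. Assume both statements for all earlier times.

First, $u'_s=u_s$ at every earlier time that is not bad. This follows from (i), and from $x'_s=0$ at silent times. By (16), the product of the factors in (11) over $[s,t)$ is at most
$$\Lambda_1\exp\!\big(-\gamma(t-s)+\tfrac\gamma2\min\{t,n-s\}\big).$$
Using (14), we obtain
$$D_t\le\Lambda_1\eta\, e^{-\gamma t/2}+o(1)\sum_{s<t}\big(e^{-\gamma t/2}+e^{-\gamma(t-s)}\big)\le\tfrac{\eta_0}2e^{-\gamma t/2}+o(1), \tag{17}$$
uniformly in $t$ and $h_0$. So $D_t\le\eta_0$ for large $n$.

Second, $u'_s-u_s$ takes a single value $z_C$ on $C\cap[0,t)$. Set $z_C=0$ if this intersection is empty. For $0\le s\le t$,
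$$\xi'_s-\xi_s=\Phi(s,0)h+\sum_C\zeta^C_sz_C,\qquad h=h_0-\sum_C\zeta^C_0z_C, \tag{18}$$
because both sides have the same initial value and obey the same recursion. By (ii), $z_C=0$ for $C\in\mathcal P$. Hence $h\in V\otimes H_n$ by (12). The definition of $V$ and Lemma 5 now show that $x'_s-x_s$ respects the pattern on $[0,t]$. This completes the induction.

**Step 6: a fixed point.** The subspace $V$ is the same when seen from time $n$. Hence $\Phi(n,0)V\subset V$, and $\zeta^C_n\in V$ unless $C\in\mathcal P+n$. Modulo $V\otimes H_n$, equations (10), (12) and (18), together with (iii) and (R2), give
$$\xi'_n\equiv\sum_{C\in\mathcal P}\zeta_n^{C+n}\,(u_{C+n}+z_{C+n})=\sum_{C\in\mathcal P}\zeta^C_0\,Zu_C\equiv Z\xi_0 .$$
In the middle equality, a cluster $C+n$ with no member before $n$ contributes zero to both sides.

Thus the continuous map $h_0\mapsto Z^{-1}\xi'_n-\xi_0$ takes values in $V\otimes H_n$. By (17) and (R1), these values are uniformly $o(1)$. For large $n$, it maps the closed ball of radius $\eta$ in $V\otimes H_n$ into itself.

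Brouwer's theorem gives $h_0$ with $\xi'_n=Z\xi'_0$. We have $\xi'_0\ne0$ because $\eta<1\le|\xi_0|$. By (13), this trajectory extends to a spiral of level $\theta'$. Its rate is $\lambda^{1/n}$, which tends to $r$. ∎

### A.4 Proof of Theorem 1

A spiral gives $W_{kn}\ge\lambda^k$ for all $k$, so its rate is at most $\rho$.

Suppose $\rho=\rho(0)$. The Berger–Wang theorem [14] states that the joint spectral radius of a finite set of matrices is the supremum of $\operatorname{spr}(P)^{1/n}$ over all $n$ and all products $P$ of length $n$. Here $\operatorname{spr}$ is the spectral radius.

Apply it to the block matrices that have $A_e$ in position $(q',q)$ for $e:q\to q'$ and zeros elsewhere. A product with nonzero spectral radius corresponds to a closed walk. A leading eigenvector in $\mathbb C^m=(\mathbb R^2)^m$ then gives a spiral with zero answers. The rates of these spirals approach $\rho(0)$.

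Suppose instead that $\rho>\rho(0)$. Take any $r\in(\rho(0),\rho)$ with $r\ne1$. By Lemma 2, $r=\rho(\theta)$ for some $\theta\in(0,1)$. Lemma 6 gives spirals of level below $1$ with rates arbitrarily close to $r$. Let $r$ increase to $\rho$. ∎

## Appendix B. Completeness of the Checker

**Proof of Proposition 1.** For $r>\rho$, choose $N$ with $W_N\le r^N$. Each step of (2) is uniformly Lipschitz in the state. Comparing with the undisturbed trajectory from $\xi_t$ gives, for $k\le N$,
$$|\xi_{t+k}|\le W_k|\xi_t|+C'\sum_{s=t}^{t+k-1}|g_{i_s}+\nu_s| .$$
Iterating over blocks of length $N$ proves the bound. Conversely, the bound with $g_i=\nu_s=0$ gives $W_t\le Cr^t$, and hence $\rho\le r$. ∎

**Proof of Theorem 2.** We use the decidability of the first-order theory of the real numbers [24]. True existential sentences have algebraic witnesses, which can be found by enumeration.

*Upper bounds.* A run of length $N$ spans at most $m+N$ dimensions. By (4) and (5), the statement $W_N\le r^N$ is therefore decidable for rational $r$. It implies $\rho\le r$, and it holds for some $N$ whenever $\rho<r$.

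*Lower bounds.* For rational $r\ge0$, we search for certificates of two kinds. The first is a closed walk of length $n$ with $\operatorname{spr}\Phi(n,0)>r^n$.

The second consists of a closed walk of length $n$, integers $d,J$, a level $\theta\in(0,1)$, a map $Z=\lambda U$ on $\mathbb R^d$ with $\lambda>r^n$, and data for one period. We require:

- Equation (5) holds, and $\xi_n=Z\xi_0\ne0$.
- Each $p_t$ is $\theta$-compatible with $0$.
- The jets $p_s$ and $Z^kp_t$ are $1$-compatible whenever $i_s=i_t$ and $0\le k\le J$.
- All nonzero queries satisfy $|x_t|\le\frac12\varepsilon(\theta,1)\max\{\lambda,\lambda^{-1}\}^J|x_s|$.

For a given walk, $d$ and $J$, the existence of such data is decidable. Lemma 1(c) supplies compatibility for $k>J$, so the data define a spiral of level $1$.

Conversely, every spiral with level below $1$, $\lambda\ne1$ and rate above $r$ satisfies these conditions for large $J$. By A.4, a certificate of one of the two kinds exists whenever $\rho>r$.

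Start with $r_-=0$ and interleave all these tests over all rational $r$. The best upper and lower bounds found both converge to $\rho$. Stop when they differ by at most $\epsilon$. ∎

## Appendix C. Analysis of Auto-tuning

When the coefficients change, a silent query becomes a small nonzero vector. It may then conflict with a much later turn of the spiral. We prevent this by making distant turns orthogonal.

Let $S$ be the right shift on $\ell^2(\mathbb Z;\mathbb R^d)$. A *template* consists of a walk of period $n$, numbers $r,\theta\in(0,1)$, an $n$-periodic set of *active* times, and a jet $\bar p_t=(\bar x_t,u_t,v_t)$ at each active time. We require that:

- the vectors $\bar x_t$ and $u_t$ are finitely supported, and $\bar x_t\ne0$;
- $\bar p_{t+n}=(r^nS)\bar p_t$;
- the jets of each client are $\theta$-consistent.

Set $u_t=0$ at inactive times. Let $\sigma_t$ be the distance from $\bar x_t$ to $0$ and to that client's other points. Put $\theta'=(1+\theta)/2$ and $\varepsilon=\min\{\varepsilon(\theta,\theta'),\varepsilon(\theta',1)\}$.

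For coefficients $\omega$ with $\operatorname{spr}\Phi(n,0)<r^n$, define
$$\xi_t(\omega)=\sum_{j<t}\Phi(t,j+1)b_ju_j,\qquad x_t(\omega)=c_t^\top\xi_t(\omega).$$
The template *accepts* such an $\omega$ if $\xi_0(\omega)\ne0$ and
$$|x_t(\omega)-\bar x_t|<\varepsilon\sigma_t/4\qquad(t\text{ active}), \tag{19}$$
$$|\langle x_t(\omega),\bar x_s\rangle|+|\langle x_t(\omega),u_s\rangle|<\varepsilon\big(|x_t(\omega)|^2+|\bar x_s|^2\big)\qquad(t\text{ inactive},\ s\text{ active}). \tag{20}$$

**Lemma 7.** *If a template accepts $\omega$, then $\rho_\omega\ge r$. The set of accepted $\omega$ is open.*

*Proof.* Use the jets $\bar p_t[x_t(\omega)-\bar x_t]$ at active times and $(x_t(\omega),0,0)$ at inactive times. By (19) and Lemma 1(b), each client's active jets are $1$-consistent. Inactive jets are compatible with each other and with $0$.

For a mixed pair, (20) and Lemma 1(d) make $\bar p_s$ and $(x_t(\omega),0,0)$ $\theta'$-compatible. Inequality (20) also gives $|x_t(\omega)-\bar x_s|\ge|\bar x_s|/2\ge\sigma_s/2$. Lemma 1(b) then gives $1$-compatibility after moving $\bar p_s$.

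We thus have a run of level $1$ with $\xi_{t+n}=r^nS\xi_t$ and $\xi_0\ne0$. Hence $\rho_\omega\ge r$.

For openness, it suffices by periodicity to consider $0\le t<n$. For large $s$, the left side of (20) vanishes for every $\omega$, because the supports are disjoint. For $s\le-k$, inequality (20) follows from
$$|x_t(\omega)|<\tfrac\varepsilon2\min\{|\bar x_s|:\ s\le-k\text{ active}\}, \tag{21}$$
which holds for large $k$ since $r<1$. Only finitely many strict inequalities between continuous functions of $\omega$ remain. ∎

**Lemma 8.** *Let $0\le r_*<\hat\rho(\omega)$. Then either some closed walk has $\operatorname{spr}\Phi(n,0)>r_*^n$, or some template with $r>r_*$ accepts $\omega$.*

*Proof.* If there is no such walk, then $\rho(0)\le r_*$ by the Berger–Wang theorem. Lemmas 2 and 6 give a spiral $(\xi_t,p_t)$ in some $\mathbb R^d$, of level below $1$ and rate $r\in(r_*,1)$. Write $Z=\lambda U$ with $\lambda=r^n$. Fix $\theta$ strictly between the spiral's level and $1$.

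Declare the nonsilent times active. For each active $t$, put $k_t=\lfloor\log|x_t|/\log\lambda\rfloor$, so that $k_{t+n}=k_t+1$. For a large integer $J$, define isometries $G_k:\mathbb R^d\to\ell^2(\mathbb Z;\mathbb R^d)$ by
$$(G_ky)(l)=J^{-1/2}U^{-l}y\ \text{ for }k-J<l\le k,\qquad (G_ky)(l)=0\ \text{ otherwise}.$$
They satisfy $SG_k=G_{k+1}U$ and $\|G_k-G_{k'}\|^2\le2|k-k'|/J$.

Take the template jets to be $(G_{k_t}x_t,\,G_{k_t}u_t,\,v_t)$. They have the required symmetry, and times in one cluster receive the same jet.

Pairs with a large ratio of query norms are $\theta$-compatible by Lemma 1(c). Up to periodicity, finitely many other pairs remain, and Lemma 1(a) applies to them for large $J$. The same two cases show that $\sigma_t/r^t$ is bounded below, uniformly for large $J$.

Put $\kappa_{tj}=c_t^\top\Phi(t,j+1)b_j$. Since $\rho(0)<r$, we have $x_t=\sum_{j<t}\kappa_{tj}u_j$, with terms that decay geometrically as $j\to-\infty$. The template's queries are
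$$x_t(\omega)=\sum_{j<t\text{ active}}\kappa_{tj}G_{k_j}u_j .$$
For active $t\in[0,n)$, this gives $x_t(\omega)-G_{k_t}x_t=O(J^{-1/2})$. Likewise, $\xi_0(\omega)-G_0\xi_0=O(J^{-1/2})$. So (19) holds and $\xi_0(\omega)\ne0$ for large $J$.

For inactive $t\in[0,n)$, put
$$F(l)=\sum_{j<t\text{ active},\ k_j\ge l}\kappa_{tj}u_j .$$
This sequence does not depend on $J$. It vanishes for large $l$, and it decays geometrically as $l\to-\infty$ because the full sum is $x_t=0$. Hence $F\in\ell^1$. Moreover,
$$x_t(\omega)(l)=J^{-1/2}U^{-l}\big(F(l)-F(l+J)\big).$$

If $F=0$, then (20) is immediate. Otherwise $J|x_t(\omega)|^2\to2\|F\|_2^2$, while $|G_k^*x_t(\omega)|\le2\|F\|_1/J$ for every $k$. The left side of (20) is then $O(J^{-1/2})\,|x_t(\omega)|\,|\bar x_s|$, uniformly in $s$. So (20) holds for large $J$. ∎

**Proof of Theorem 3.** Both alternatives in Lemma 8 persist in a neighborhood of $\omega$ and imply $\hat\rho>r_*$ there. Hence $\hat\rho$ is lower semicontinuous. Each $W_N$ is continuous in $\omega$, so $\hat\rho$ is upper semicontinuous by (3). Its minimum over $\Omega$ is therefore attained.

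Say that a template accepts $\omega$ *with size $k$* if it accepts $\omega$, its parameters satisfy $n,d\le k$, its vectors for times in $[0,n)$ are supported in $[-k,k]$, and (21) holds for inactive $t\in[0,n)$. Every acceptance has some size, and it keeps that size near $\omega$.

The existence of such a template is a first-order property of $\omega$, for three reasons.

- By (6), jets with disjoint supports are $\theta$-compatible as soon as each is $\theta$-compatible with $0$. So consistency and the numbers $\sigma_t$ involve only finitely many pairs.
- Conditions (19) and (20) reduce to finitely many inequalities, as in Lemma 7.
- The inner products in these inequalities are finite sums of convergent geometric matrix series. They are therefore rational functions of $\omega$ and the template data.

For rational $r_*\in[0,1)$ and each $k$, we can thus decide whether every $\omega\in\Omega$ satisfies one of the alternatives of Lemma 8 with walk length or size at most $k$. If so, then $\min_\Omega\hat\rho>r_*$. Conversely, if $\min_\Omega\hat\rho>r_*$, then Lemma 8 and compactness show that the test succeeds for some $k$.

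For upper bounds, we decide whether some $\omega\in\Omega$ has $W_N\le r^N$. This succeeds for some $N$ whenever $\min_\Omega\hat\rho<r\le1$, and it yields an algebraic point with $\hat\rho(\omega)\le r$.

Start with the bounds $0$ and $1$ and any algebraic point of $\Omega$. Interleave the two searches, and stop when the bounds differ by at most $\epsilon$. Return the bounds and the point that gave the upper bound. ∎
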